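# A SHORT PROOF OF EXACT REGULARIZATION FOR LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a possibly infeasible linear program with equilibrium constraints (LPEC) whose underlying linear program is feasible and has an objective bounded below. Mangasarian showed that when the complementarity condition is replaced by a penalty on its natural residual, one vertex solves the penalty problem for all large parameter values. This vertex minimizes the objective among the points of least residual, and it solves the LPEC whenever the LPEC is feasible. We give a short, self-contained proof of this theorem. The vertex is chosen outright, as the lexicographically least one, and the only facts needed concern affine functions of one real variable. The proof also gives the least admissible penalty parameter.

**Key words.** Linear programs with equilibrium constraints, exact penalty, lexicographic order, vertex solution.

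**AMS subject classifications.** 90C05, 90C26, 90C33

## 1. Introduction

Our subject is the linear program with equilibrium constraints

$$
\begin{array}{rl}
\min\limits_{x,y} & c^Tx+d^Ty\\
\text{s. t.} & Ax+By\ge b,\quad x\ge 0,\\
& 0\le y\ \perp\ Nx+My-q\ge 0,
\end{array}\tag{1.1}
$$

with variables $x\in R^n$, $y\in R^m$ and real data of matching dimensions. Deleting the orthogonality condition leaves the *underlying linear program*. Even when that program is solvable, (1.1) may be infeasible [3]. The principal result of Mangasarian [8, Theorem 3.1] is that an exact penalty handles the feasible and infeasible cases together, provided the underlying program is feasible and its objective is bounded below.

The proof in [8] has three stages. Vertex solutions are obtained from a theorem of Rockafellar [10, Corollary 32.3.4], which rests on the representation of a convex set by extreme points and directions. A vertex that recurs along a sequence of parameters is then extracted. Finally, a four-part penalty theorem, proved with an $\epsilon$-argument, identifies what that vertex minimizes.

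Related exact penalty results usually assume feasibility. Mangasarian and Pang [9] treat solvable programs with linear complementarity constraints. Le Thi, Pham Dinh and Muu [6] treat feasible concave problems on a polytope, with a threshold computed from the vertices. Jara-Moroni, Pang and Wächter [5] study local exactness of the penalty used here. Hu, Liu, Zeng and Zhang [4, Section 3.2] write this penalty as a minimum of linear pieces and prove exactness on each solvable complementarity branch, by linear programming duality or by Hoffman's error bound.

The proof below replaces the three stages of [8] by two observations. First, for large parameter values the penalty function orders any two points lexicographically, by residual and then by objective. Read in one direction, this produces the vertex, and read in the other, it says what the vertex minimizes. Second, one can move from any point to a vertex without increasing the penalty function. We use no representation theorem, theory of concave minimization, duality, error bound or subsequence, and we do not assume the existence theorem of linear programming.

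The ingredients are classical, and our contribution is only to reduce the theorem to them. Replacing priorities by large weights is standard in multicriteria optimization [2, 11]. Moving along a line until a further constraint becomes active is the textbook route to optimal vertices of linear programs [1, Sections 2.5–2.6]. The affine majorant that we use along the line is the one behind the successive linearization algorithms of [7, 8].

Section 2 contains the first observation. Section 3 contains the second, followed by the theorem and its proof. Section 4, on which the proof does not depend, determines the least penalty parameter.

### 1.1. Notation and Background

Vectors are columns, $u\perp v$ means $u^Tv=0$, and $G_i$ is row $i$ of a matrix $G$. At a point $z$ of a polyhedron $\{z\mid Gz\ge g\}$, constraint $i$ is *active* if $G_iz=g_i$. The point is a *vertex* if it is the only solution of its active constraints taken as equations. This is the usual algebraic description of an extreme point. Since a vertex is determined by its set of active constraints, there are finitely many vertices.

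## 2. Large Penalties and Lexicographic Order

Let $f$ and $\phi$ be real-valued functions on a set $S$, and put $P_\alpha:=f+\alpha\phi$. For $u,z\in S$ write $u\preceq z$ if

$$
\phi(u)<\phi(z),\qquad\text{or}\qquad \phi(u)=\phi(z)\ \text{ and }\ f(u)\le f(z).
$$

This relation is transitive and any two points are comparable, so every nonempty finite subset of $S$ has a least element, possibly not unique. By definition, the least elements of $S$ itself are the solutions of the *residual-minimizing problem*

$$
\min\,\{f(z)\mid z\in\arg\min_{u\in S}\phi(u)\}.\tag{2.1}
$$

LEMMA 2.1. **Comparison for Large Parameters.** *Let $u,z\in S$. The inequality $P_\alpha(u)\le P_\alpha(z)$ holds for all large $\alpha$ if $u\preceq z$, and fails for all large $\alpha$ otherwise.*

**Proof.** For large $\alpha$, the difference

$$
P_\alpha(z)-P_\alpha(u)=\alpha\,[\phi(z)-\phi(u)]+[f(z)-f(u)]\tag{2.2}
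$$

has the sign of the first bracket if that bracket is nonzero, and the sign of the second otherwise. □

REMARK 2.2. The general penalty theorem [8, Theorem 2.1] also follows from this lemma. Suppose $\bar z$ minimizes $P_\alpha$ on $S$ along a sequence $\alpha^i\uparrow\infty$. Then $\bar z\preceq z$ for every $z\in S$, which gives parts (i), (iii) and (iv) of that theorem. With $u=\bar z$, the affine function (2.2) is nonnegative at $\alpha^0$ and has nonnegative slope, which gives part (ii).

## 3. LPEC Regularization

Write $z=(x,y)$ and $w=Nx+My-q$. From now on

$$
S:=\{z\mid Ax+By\ge b,\ w\ge0,\ z\ge0\},\qquad
f(z):=c^Tx+d^Ty,\qquad
\phi(z):=\sum_{j=1}^m\min\{y_j,w_j\}.
$$

We abbreviate the inequalities defining $S$ as $Gz\ge g$. On $S$ both $y$ and $w$ are nonnegative. Hence $\phi\ge0$ on $S$, and the feasible set of (1.1) is $\{z\in S\mid\phi(z)=0\}$. The regularized problem is

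$$
\min_{z\in S}\ P_\alpha(z)=f(z)+\alpha\phi(z),\qquad\alpha\ge0.\tag{3.1}
$$

LEMMA 3.1. **Descent to a Vertex.** *Let $f$ be bounded below on $S$ and let $\alpha\ge0$. For each $z\in S$ there is a vertex $v$ of $S$ with $P_\alpha(v)\le P_\alpha(z)$.*

**Proof.** If $z$ is not a vertex, there is $r\ne0$ with $G_ir=0$ for every constraint $i$ active at $z$. The line $\{z+tr\mid t\in R\}$ meets $S$ in a closed segment or half-line, because $S$ lies in the nonnegative orthant.

In $P_\alpha$, replace each term $\min\{y_j,w_j\}$ by whichever of $y_j$, $w_j$ is smaller at $z$, breaking ties arbitrarily. This gives an affine function $L$ with $L(z)=P_\alpha(z)$ and $L\ge P_\alpha\ge f$ on $S$. Being affine and bounded below on the segment or half-line, $L$ attains its minimum there at an endpoint $z'$. Thus

$$
P_\alpha(z')\le L(z')\le L(z)=P_\alpha(z).
$$

Every constraint active at $z$ is active at $z'$. So is a constraint that cuts off the line at $z'$, and this one was not active at $z$, since it has $G_ir\neq0$. The number of active constraints has therefore increased, so repeating the step leads to a vertex. □

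We can now prove [8, Theorem 3.1] under its original hypotheses. The set $S$ may be unbounded, and (1.1) may be infeasible.

THEOREM 3.2. **LPEC Regularization (Mangasarian).** *Suppose that $S$ is nonempty and $f$ is bounded below on $S$.*

*(i) For every $\alpha\ge0$, some vertex of $S$ solves (3.1).*

*(ii) There are a vertex $\bar z$ of $S$ and a number $\alpha^0\ge0$ such that $\bar z$ solves (3.1) for every $\alpha\ge\alpha^0$.*

*(iii) Any point $\bar z$ that solves (3.1) for all large $\alpha$ solves the residual-minimizing problem (2.1).*

*(iv) If $\min_S\phi=0$, any such point solves the LPEC (1.1).*

**Proof.**

(i) By Lemma 3.1, the finite set $V$ of vertices is nonempty, and a minimizer of $P_\alpha$ over $V$ is a minimizer over $S$.

(ii) Let $\bar z$ be a least element of $V$ for $\preceq$. Since $V$ is finite, Lemma 2.1 gives one $\alpha^0\ge0$ such that $P_\alpha(\bar z)\le P_\alpha(v)$ for all $v\in V$ and all $\alpha\ge\alpha^0$. By (i), $\bar z$ solves (3.1) for these $\alpha$.

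(iii) For each $z\in S$ we have $P_\alpha(\bar z)\le P_\alpha(z)$ for all large $\alpha$, so $\bar z\preceq z$ by Lemma 2.1. Thus $\bar z$ solves (2.1).

(iv) If $\min_S\phi=0$, the minimizers of $\phi$ on $S$ are the feasible points of (1.1). Problems (2.1) and (1.1) then coincide, and (iii) applies. □

## 4. The Least Penalty Parameter

Because the vertex was chosen explicitly, the best value of $\alpha^0$ can be read from the proof. For thresholds of this kind in the bounded feasible case, compare [6].

COROLLARY 4.1. **Sharp Threshold.** *Under the hypotheses of Theorem 3.2, let $\bar z$ be a least element of $V$ for $\preceq$, let $\bar S$ be the solution set of (2.1), and put*

$$
\alpha^*:=\max\left(\{0\}\cup\left\{\frac{f(\bar z)-f(v)}{\phi(v)-\phi(\bar z)}\ \middle|\ v\in V,\ \phi(v)>\phi(\bar z)\right\}\right).
$$

*(i) Every point of $\bar S$ solves (3.1) if $\alpha\ge\alpha^*$, and none does if $0\le\alpha<\alpha^*$.*

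*(ii) For $\alpha>\alpha^*$, the solution set of (3.1) is exactly $\bar S$.*

**Proof.** By the proof of Theorem 3.2, $\bar z\in\bar S$. Hence $\bar S$ consists of the points of $S$ at which $\phi$ and $f$ take the same values as at $\bar z$.

(i) It suffices to consider $\bar z$, which solves (3.1) exactly when $P_\alpha(\bar z)\le P_\alpha(v)$ for all $v\in V$. For vertices with $\phi(v)=\phi(\bar z)$, this inequality holds by the choice of $\bar z$. All other vertices have $\phi(v)>\phi(\bar z)$. For $\alpha\ge0$, their inequalities together are equivalent to $\alpha\ge\alpha^*$.

(ii) Let $z$ solve (3.1) with $\alpha>\alpha^*$. By (i), $P_\alpha(z)=P_\alpha(\bar z)$ and $P_{\alpha^*}(z)\ge P_{\alpha^*}(\bar z)$. Subtracting gives $(\alpha-\alpha^*)(\phi(z)-\phi(\bar z))\le0$. Since $\bar z$ minimizes $\phi$, we get $\phi(z)=\phi(\bar z)$, and then $f(z)=f(\bar z)$. So $z\in\bar S$. The reverse inclusion is part of (i). □

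## 5. Summary

For an LPEC whose underlying linear program is feasible and has an objective bounded below, the regularization theorem of [8] follows from two facts about an affine function of one variable. Its sign is eventually constant, and if it is bounded below on a closed segment or half-line, it is minimized at an endpoint. The first fact, applied in the penalty parameter, selects the vertex and identifies the problem it solves. The second, applied along lines in $S$, shows that only vertices need be compared. The resulting threshold is sharp, but its formula runs over all vertices, and we do not claim an efficient way to compute it.
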